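**MATHEMATICS**

Claude

*Autonomous unpublished manuscript*

# LOWER BOUNDS FOR OVER-RELAXATION OF NONLINEAR TRIDIAGONAL EQUATIONS

**Abstract.** We study red-black coordinate relaxation, with Maistrovskii's multipliers, for smooth strongly convex functionals of three variables with tridiagonal Hessian and large condition measure $h$. For quadratic functionals Young's theory gives the convergence factor $1-h^{-1/2}$. We show that for nonlinear functionals and every constant multiplier $q\in(0,2)$, the worst-case factor per sweep is $1-\Theta(q(2-q)/h)$. A deterministic rule that varies the multipliers, using values and gradients at the points visited, needs at least $ch/\ln h$ sweeps in the worst case to halve the error. Here it is assumed that in each sweep the two outer coordinates share a multiplier, within a factor 2 of the middle one.

Let $F$ be the gradient of a strongly convex functional $\varphi$, and let the equation

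$$Fx=0 \tag{1}$$

be solved by coordinate relaxation.

G. D. Maistrovskii $^{(1)}$ defined relaxation multipliers for nonlinear functionals and extended to equation (1) the estimate of the rate of convergence found by Yu. I. Lyubich $^{(2)}$ in the linear case. For linear equations with a tridiagonal matrix, D. M. Young's theory of over-relaxation $^{(3)}$ gives a much better rate. We show that this improvement has no nonlinear counterpart, even for three unknowns.

Write $x=(\xi_1,\xi_2,\xi_3)$. Let $\mathfrak F_h$ be the class of $C^\infty$ functionals on $\mathbb R^3$ that satisfy everywhere

$$m\|v\|^2\le (F'(x)v,v)\le M\|v\|^2,\qquad \partial_1\partial_3\varphi=0,$$

with some $m>0$ and $M\le hm$. As in $^{(1)}$, a step $x\to x+ae_i$ has **multiplier** $q\in(0,2]$ if

$$\varphi(x+ae_i)-\varphi(x)=(1-q/2)\,ag,\qquad g=\partial_i\varphi(x), \tag{2}$$

where $a=0$ if and only if $g=0$. For a quadratic functional $q$ is the usual relaxation parameter. The **sweep** with number $p=0,1,\dots$ consists of steps along $e_1$ and $e_3$ with multiplier $q_p$, followed by a step along $e_2$ with multiplier $q_p'$. Let $x_p$ be the point reached after $p$ sweeps, and put $\Delta_p=\varphi(x_p)-\min\varphi$.

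Put $f(t)=\varphi(x+te_i)$ and $\sigma(a)=\int_0^1f'(ta)\,dt$. Then (2) says that $\sigma(a)=(1-q/2)g$. If the difference quotients of $f'$ lie in $[m,M]$, those of $\sigma$ lie in $[m/2,M/2]$. Since $\sigma(0)=g$, the step is unique and is opposite in sign to $g$. Its length and the decrease $d$ of $\varphi$ satisfy

$$\frac{q|g|}{M}\le|a|\le\frac{q|g|}{m},\qquad \frac{\varepsilon g^2}{2M}\le d\le\frac{\varepsilon g^2}{2m},\qquad \varepsilon=q(2-q). \tag{3}$$

For $q_p=q_p'=q<2$, Theorem 5 of $^{(1)}$ can be given the explicit form

$$\Delta_p\le\Bigl(1-\frac{q(2-q)}{15h}\Bigr)^p\Delta_0. \tag{4}$$

The argument is standard (cf. $^{(4)}$). For one step,

$$\|F(x+ae_i)-Fx\|^2\le 2M\bigl(f(a)-f(0)-ag\bigr)\le 8Md/\varepsilon .$$

If $D$ is the decrease in a sweep, then by (3) and Cauchy's inequality the squared components of $Fx_p$, in the order of relaxation, are at most $1$, $5$ and $9$ times $2MD/\varepsilon$. It remains to use $\|Fx_p\|^2\ge2m\Delta_p$.

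For quadratic $\varphi\in\mathfrak F_h$ estimate (4) is far from exact. The Jacobi iteration has spectral radius $\rho_J\le1-1/h$. By Young's theorem a sweep has spectral radius $q-1$ whenever $2/(1+\sqrt{1-\rho_J^2})\le q<2$. Hence, for $h\ge2$ and $q=2-h^{-1/2}$,

$$\Delta_p\le Cp^4(1-h^{-1/2})^{2p}\Delta_0\qquad(p\ge1). \tag{5}$$

Here and below $c,C$ are positive absolute constants, which may change from line to line, and $h_0$ is a sufficiently large absolute constant.

**Theorem 1.** For all $h\ge h_0$, $q\in(0,2)$ and $N$ there exist $\varphi\in\mathfrak F_h$ and $x_0$ such that the process with $q_p=q'_p=q$ satisfies

$$\Delta_p\ge\Bigl(1-\frac{Cq(2-q)}{h}\Bigr)^p\Delta_0>0\qquad(0\le p\le N).$$

Thus (4) has the right order in $q$ and $h$ simultaneously. In the worst case no constant multiplier improves on $q=1$ by more than a constant factor, and the multiplier used in (5) requires of the order of $h^{3/2}$ sweeps per digit.

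A deterministic rule for choosing $q_p,q_p'\in(0,2]$ will be called **admissible** if $1/2\le q_p'/q_p\le2$ and the rule uses only $m$, $M$, the points already visited, and the values of $\varphi$ and $F$ at them. All prescribed sequences with $q_p=q_p'$ are admissible. So are all those with $q_p,q_p'\in[1,2]$, among them the cyclic Chebyshev parameters of G. H. Golub and R. S. Varga $^{(5)}$.

**Theorem 2.** For every $h\ge h_0$ and every admissible rule there exist $\varphi\in\mathfrak F_h$ and $x_0$ such that

$$\Delta_p\ge\Delta_0/2>0\qquad(0\le p\le ch/\ln h).$$

The lower bounds of P. Oswald $^{(6)}$ and of R. Sun and Y. Ye $^{(7)}$ use matrices outside Young's class; by (5), no quadratic example can prove these theorems. The closest results known to us concern the heavy-ball method. L. Lessard, B. Recht and A. Packard $^{(8)}$ made it cycle on a piecewise quadratic function. B. Goujaud, A. Taylor and A. Dieuleveut $^{(9)}$ showed that no constant tuning accelerates it (see also $^{(10)}$). Those proofs rest on cycles, which (4) excludes here. We take from $^{(8)}$ the use of a piecewise quadratic function, and from A. S. Nemirovskii and D. B. Yudin $^{(11)}$ the device of completing a functional while the process runs.

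Notation:

$$V(t)=2t^2\ \ (t\ge0),\qquad V(t)=t^2/2\ \ (t\le0);\qquad \mu=170/h;$$

$$u=(u_1,u_3)=(\xi_2-\xi_1,\ \xi_2-\xi_3);\qquad W=V(u_1)+V(u_3);\qquad A=\sqrt{1+W}.$$

We call $A$ the **amplitude**. Both examples have the form

$$\varphi=W+\tfrac12\mu\xi_2^2+\psi(\xi_1),\qquad \psi\in C^\infty,\quad\psi\ge0,\quad 0\le\psi'\le1,\quad|\psi''|\le\mu/10. \tag{6}$$

Along coordinate lines, (3) holds for (6) with $1/2$ and $9$ in place of $m$ and $M$.

The jump of $V''$ can be removed without affecting any given finite number of sweeps. Choose $\tau>0$ so that no value of $u_1$ or $u_3$ at a visited point lies in $(0,\tau)$. Smooth the jump on a very short initial part of $(0,\tau)$. Then restore the integrals of $V''(t)$ and $tV''(t)$ over $(0,\tau)$ by two small bumps. The new function is $C^\infty$, has second derivative in $[1,5]$, and agrees with $V$ to first order off $(0,\tau)$. The values of $\varphi$ and $F$ at the visited points are unchanged, and hence so is the process. Since

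$$\|v\|^2\le2(v_2-v_1)^2+2(v_2-v_3)^2+5v_2^2,$$

the smoothed functional belongs to $\mathfrak F_h$, with $m=\mu/10$ and $M=17$. Its minimum lies in $[0,\psi(0)]$. We may therefore work with (6).

**Lemma 1.** Let a sweep with multipliers $q$ and $q'\le2q$ start at a point where $\varphi\le1/(2\mu)$. Let it lower $\varphi$ by $D$ and change the amplitude from $A$ to $A'$. Then its steps have length at most $CqA$, and, with $\varepsilon=q(2-q)$,

$$A'\le A-\frac{D}{2A}+Cq,\qquad \varepsilon A^2\le C(D+\varepsilon). \tag{7}$$

If $q'=q$, then also $D\le C\varepsilon A^2$.

**Proof.** Throughout the sweep $|\mu\xi_2|\le1$. At its start $\|F\|\le CA$. Since $F$ has Lipschitz constant at most 17, (3) gives the same bound after each step. The bounds for the lengths and the last assertion now follow from (3).

The term $\varphi-W$ changes by at most the total length of the steps. Thus $A'^2\le A^2-D+CqA$, which gives the first inequality in (7).

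The step along $e_1$ does not change $\partial_3\varphi$. Hence $D\ge\varepsilon\bigl((\partial_1\varphi)^2+(\partial_3\varphi)^2\bigr)/18$, the derivatives being taken at the start. Since $V\le V'^2/2$, we also have $A^2\le C\bigl((\partial_1\varphi)^2+(\partial_3\varphi)^2+1\bigr)$. This gives the second inequality. ∎

We need the outer steps explicitly when $\psi$ is constant along them. By homogeneity, they take $u_i>0$ to $-\alpha u_i$ and $u_i<0$ to $-\beta u_i$, where $\alpha,\beta$ depend only on $q$. For $q\le1$ we have $\alpha=\beta=q-1$. For $q=2$ we have $\alpha=2$, $\beta=1/2$. Here $\sigma$ has slope at least $1/2$, so a step with $q<2$ is shorter than the step with $q=2$ by a positive amount not exceeding $(2-q)|g|$. Therefore

$$2-4(2-q)\le\alpha<2,\qquad \tfrac12-(2-q)\le\beta<\tfrac12\qquad(q<2). \tag{8}$$

**Proof of Theorem 1.** Take $\psi=0$. Then sweeps commute with positive dilations and with the interchange of $\xi_1$ and $\xi_3$.

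First let $q>2-\delta_0$, where $\delta_0$ is a small absolute constant. We construct a trajectory on which the outer coordinates oscillate in opposite phase and nearly stop the middle one. By (8), $0<1-\alpha\beta\le4(2-q)$. For $\sqrt{\alpha\beta}\le\rho<1$ put

$$b_1=\rho-\beta>0,\qquad b_2=\alpha-\rho>0,\qquad r=\rho^2-\alpha\beta.$$

Define $x_0$ by $u=(b_1,-b_2)$ and $\xi_2=-r/(1-\rho)$.

The outer steps give $u=(-\alpha b_1,\beta b_2)$. Adding $r$ to $\xi_2$ then gives $u=\rho(-b_2,b_1)$ and multiplies $\xi_2$ by $\rho$. The resulting point is $\rho x_0$ with its outer coordinates interchanged. On the last segment $u_1<0<u_3$, so $\varphi$ is quadratic along it, with second derivative $5+\mu$. For $r>0$ this segment is therefore a step with multiplier $q$ exactly when

$$\frac{\mu r}{1-\rho}=4\beta b_2-\alpha b_1+\frac{(5+\mu)r}{q}. \tag{9}$$

As $q\to2$, the quantity $4\beta b_2-\alpha b_1$ tends to 1 uniformly in $\rho$. Fix $\delta_0$ so that it is at least $1/2$. The right side of (9) is bounded, while the left side runs from $0$ to $\infty$. Hence (9) has a root, and at this root

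$$1-\rho\le2\mu r\le8\mu(2-q)\le8\mu\varepsilon.$$

By symmetry and homogeneity, $\Delta_p=\rho^{2p}\Delta_0\ge(1-16\mu\varepsilon)^p\Delta_0$ for all $p$.

Now let $q\le2-\delta_0$. Start from $x_0=-\mu^{-1}(1,1,1)$, where $A=1$, and after each sweep dilate the point back to the level $\varphi=1/(2\mu)$. Since $q\le\varepsilon/\delta_0$, (7) gives

$$A'\le(1-c\varepsilon)A+C\varepsilon,\qquad c\le1.$$

So there is an absolute $K\ge1$ such that $A\le K$ implies $A'\le(1-c\varepsilon/2)K$. The sweep multiplies $\varphi$ by $1-2\mu D\ge1-C\mu\varepsilon K^2$, and the dilation multiplies $A'^2$ by at most the reciprocal of this number. For small $\mu$ the inequality $A\le K$ is thus preserved. Every sweep therefore multiplies $\Delta$ by at least $1-C\mu\varepsilon K^2$. ∎

For Theorem 2 we use the instability of fast motion towards the solution. Let $G$ be the map of the $u$-plane given by a sweep with $q=q'=2$ for the functional $W$ alone. It preserves $W$ and is positively homogeneous. Each of its three steps is the zero of a function $\sigma$ that is Lipschitz in $u$ and has slope at least $1/2$ in $a$. So these steps are Lipschitz in $u$. For $u\ne0$ put

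$$z=|u_1-u_3|=|\xi_1-\xi_3|,\qquad \eta(u)=(u_1+u_3)/\sqrt W.$$

**Lemma 2.** We have $\eta(Gu)\le\eta(u)$, with equality only if $u_1=u_3$. If in Lemma 1 both multipliers are at least $1/2$, then the sweep takes $u$ to within $C(\sqrt D+1)$ of $Gu$.

**Proof.** Points with $u_1=u_3$ are fixed by $G$. Let $u_1\ne u_3$ and $W(u)=1$. The set $W\le1$ is strictly convex and symmetric about the diagonal. It thus has the form $z\le Z(s)$, where $s=u_1+u_3$ and $Z$ is strictly concave. Let the outer steps take $(s,z)$ to $(s',z')$, and let the middle step take $s'$ to $s''$. Then $s'$ and $s''$ are the endpoints of the segment $I=\{t:Z(t)\ge z'\}$. We must show that $s''<s$.

The numbers $s-s'$ and $z'-z$ have the same sign. This is clear if $u_1u_3\ge0$. If $u=(b_1,-b_2)$ with $b_1,b_2>0$, then the outer steps give $(-2b_1,b_2/2)$, and $s-s'=3(z'-z)$.

If $z'>z$, then $s\notin I$ and $s'<s$, so $s''<s$. If $z'<z$, then $s$ is interior to $I$ and $s'>s$, so again $s''<s$. If $z'=z$, then $b_2=2b_1$. The middle step then starts with derivative $V'(-2b_1)+V'(b_1)=2b_1>0$, so $s''<s'=s$.

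For the second assertion consider one step $a$ of the actual sweep, with multiplier $q\ge1/2$. The values $\sigma(a)$ for $\varphi$ and for $W$ differ by at most 1. So $a$ differs from the step with multiplier 2 for $W$, taken from the same point, by at most $(2-q)|g|+2$. By (3) this is at most $C(\sqrt D+1)$. It remains to compose three Lipschitz maps. ∎

**Proof of Theorem 2.** Let $1\le N\le1/\mu$ and $x_0=-\mu^{-1}(1,1,1)$. Let $R_p$ be the largest value of $\xi_1$ among $x_0,\dots,x_p$. We shall construct $\psi$ so that

$$R_N-R_0\le CN\ln(1/\mu). \tag{10}$$

Fix a smooth nondecreasing $\chi$, equal to 0 on $(-\infty,0]$ and to 1 on $[1/2,\infty)$. Take $\kappa=c\mu\le\mu$ so small that $\kappa\chi$ satisfies the conditions on $\psi$ in (6). We begin with $\psi=0$, so that $\varphi(x_0)=1/(2\mu)$. Before sweep $p$, the function $\psi$ will always be constant on $[R_p,\infty)$.

Call sweep $p$ **leading** if the rule has chosen $q_p\ge1$ and, at $x_p$, both $\xi_1=R_p$ and $u_1\ge1$. At a leading sweep we either keep $\psi$ or add $\kappa\chi(\xi_1-R_p)$ to it. At other sweeps we keep $\psi$. The addition changes neither $\varphi$ nor $F$ at any point already visited, so it is consistent with the earlier steps and with the choices of the rule.

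At a leading sweep $\partial_1\varphi\le-4$, and the second derivative along $e_1$ is at most 5. By (3), under either option the step along $e_1$ is at least $4/5$. The intervals on which the added terms vary are therefore disjoint, the conditions (6) persist, and $\psi$ is constant on $[R_{p+1},\infty)$.

Let $a$ and $\tilde a$ be this step without and with the addition. For the unmodified $\sigma$ we have $\sigma(a)=\sigma(\tilde a)+\kappa/\tilde a$. By Lemma 1, $\tilde a\le CA_p\le CN\le C/\mu$, so $a-\tilde a\ge c\mu^2$. The step along $e_3$ is the same under both options, and the middle step does not change $z$. We choose the option that gives the larger $z_{p+1}$. Then at a leading sweep with $u_3>0$,

$$z_{p+1}\ge\max(\alpha z_p,\ c\mu^2). \tag{11}$$

This completes the construction, and we turn to (10). Give sweep $p$ the weight $w_p=1+D_p/A_p$. By (7),

$$\sum_{p<N}w_p\le CN,\qquad\text{and}\qquad q_pA_p\le Cw_p\ \text{ if } q_p<1. \tag{12}$$

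So the sweeps with $q_p<1$ increase $R$ by at most $CN$ in all.

Each sweep with $q_p\ge1$ opens a **group**, consisting of it and the sweeps with $q_p<1$ that immediately follow it (only $p<N$ are considered). Let $\Gamma$ be the total weight of a group and $A$ its initial amplitude. Call the group **regular** if $\Gamma\le\delta A$, where $\delta\le1/10$ is an absolute constant chosen below. The opening sweep of an irregular group has length at most $CA\le C\Gamma/\delta$. So these sweeps also increase $R$ by at most $CN$ in all.

By Lemma 2 and compactness there is $\gamma\in(0,1/20)$ such that

$$\eta(Gu)\le\eta(u)-2\gamma\qquad\text{if }-1.6\le\eta(u)\le0.9. \tag{13}$$

Consider a regular group starting at $u$. We have $A\ge1/\delta$, and its opening sweep has $D\le\delta A^2$. By Lemma 2 and (12), the position $u'$ after any sweep of the group is within $C\sqrt\delta\,A$ of $Gu$. For small $\delta$ the amplitude therefore stays above $A/2$. By (7) the opening sweep has $2-q_p\le C\delta$, and by (12) the other $q_p$ of the group have sum at most $C\delta$. In view of (8), we can fix $\delta$ so that

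$$|\eta(u')-\eta(Gu)|\le\gamma,\qquad \alpha\prod(1-q_p)\ge3/2. \tag{14}$$

Here $\alpha$ belongs to the opening sweep, and the product is over the other sweeps of the group.

Call a maximal run of consecutive regular groups a **series**. We claim that in a series at most $C\ln(1/\mu)$ opening sweeps increase $R$. By Lemma 2, (13) and (14), a series splits into three consecutive parts, possibly empty, according to the value of $\eta$ at the start of its groups. In the first part $\eta>0.9$. The second part has at most $3/\gamma$ groups. In the third part $\eta\le-1.5$. We use the inequalities

$$-\sqrt{2W}\le u_i\le\sqrt{W/2}.$$

In the third part they give $u_1<0$, hence $\partial_1\varphi>0$. So the opening sweeps there decrease $\xi_1$.

Omit the last group of the first part. Each remaining group of that part ends with $\eta>0.9$. By (14), each of its sweeps starts with $\eta>0.8$, and hence with $u_1,u_3>0$. Moreover, each opening sweep starts with $u_1\ge0.19\sqrt W\ge1$.

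Suppose one of these opening sweeps increases $R$. Then $\xi_1=R$ after it, and this equality persists through the remaining groups, because $\partial_1\varphi=-4u_1<0$ at the start of each sweep. All their later opening sweeps are thus leading, while the other sweeps multiply $z$ by $1-q_p$. By (11) and (14), each later group replaces $z$ by at least $\max(3z/2,\ c\mu^2)$. Since $z\le CA\le C/\mu$, there are at most $C\ln(1/\mu)$ such groups. This proves the claim.

By (7), the amplitude grows by at most $C$ in a sweep. If a series of $l$ sweeps follows an irregular group of weight $\Gamma$, its largest amplitude is therefore at most $C(\Gamma/\delta+l)$. At most one series follows no group, and its amplitudes are at most $CN$. By (12), the largest amplitudes of all the series have sum at most $CN$. An opening sweep increases $R$ by at most $CA$, so the claim gives (10).

Finally take $N=\lfloor c/(\mu\ln(1/\mu))\rfloor$, with $c$ so small that the right side of (10) is at most $1/(10\mu)$. Then $\xi_1\le-0.9/\mu$ at $x_N$, and

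$$\varphi(x_N)\ge\frac{u_1^2+\mu\xi_2^2}{2}\ge\frac{\mu\xi_1^2}{2(1+\mu)}\ge\frac{0.81}{2\mu(1+\mu)}.$$

Since $0\le\min\varphi\le\kappa N\le1$ and $\varphi(x_0)=1/(2\mu)$, we get $\Delta_N\ge\Delta_0/2$ for small $\mu$. The sequence $\Delta_p$ is nonincreasing, so the theorem follows. ∎

Both theorems extend to any number of variables above three, by adding independent coordinates that start at their optimal values. The piecewise quadratic functional in the proof of Theorem 1 serves for all $q$ and all $p$, but its smoothing depends on $q$ and $N$. There is thus no conflict with asymptotic results of the kind proved by J. M. Ortega and M. L. Rockoff $^{(12)}$, in which the linearization at the solution determines the eventual rate. Theorem 2 concerns the first halving of the error, and we do not know whether its factor $\ln h$ can be removed.

The theorems concern the multipliers (2). Another common form of nonlinear over-relaxation multiplies the step to the line minimum by $\omega$. For $\omega$ close to 2 it need not converge at all. To see this, take an even, smooth, compactly supported $\zeta(\xi_1,\xi_2)$, equal to $\xi_1$ near $(0,1)$ and to $-\xi_2$ near $(1,0)$, and put

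$$\varphi=\tfrac12(\xi_1^2+\xi_2^2)+\frac{2-\omega}{\omega}\,\zeta .$$

The condition measure tends to 1 as $\omega\to2$, while steps along $e_1$ and $e_2$ take $(1,1)$ to $(-1,-1)$ and back.

## CITED LITERATURE

1. G. D. Maistrovskii, *Local relaxation theory for nonlinear equations*, DAN (1967).
2. Yu. I. Lyubich, DAN, 173, No. 1, 37 (1967).
3. D. M. Young, Trans. Am. Math. Soc., 76, 92 (1954).
4. A. Beck, L. Tetruashvili, SIAM J. Optim., 23, No. 4, 2037 (2013).
5. G. H. Golub, R. S. Varga, Numer. Math., 3, 147 (1961).
6. P. Oswald, Computing, 52, 245 (1994).
7. R. Sun, Y. Ye, arXiv:1604.07130 (2016).
8. L. Lessard, B. Recht, A. Packard, SIAM J. Optim., 26, No. 1, 57 (2016).
9. B. Goujaud, A. Taylor, A. Dieuleveut, arXiv:2307.11291 (2023).
10. K. Fotopoulos, M. Helcig, K. Deck, J. Alsbach, arXiv:2610.25104 (2026).
11. A. S. Nemirovskii, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
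12. J. M. Ortega, M. L. Rockoff, SIAM J. Numer. Anal., 3, 497 (1966).
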